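# Simultaneous Optimization of Convex Costs via Total and Maximum Load

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution to a load balancing problem is a simultaneous $\alpha$-approximation if, once its loads are divided by $\alpha$, it costs no more than any other solution under every nondecreasing symmetric convex cost function. Small values of $\alpha$ are not always achievable. We determine when they are, for families of problems closed under any one of three operations:

1. granting free capacity to the resources,
2. deleting jobs that are to be scheduled on unrelated machines, or
3. changing the right-hand side of a linear system.

Suppose every problem in the family has a solution within a factor $\alpha$ of optimal for just two objectives, the total load and the maximum load. Then every problem in the family has a simultaneous $O(\alpha)$-approximation. In the first case the feasible set may be nonconvex or discrete, and the reduction is a black-box algorithm.

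For splittable multicommodity flow, we prove that every undirected network has one *oblivious* routing that is simultaneously competitive for all these costs. Its ratio is within a polylogarithmic factor of the best simultaneous guarantee that the network offers when the demands are known. We show that this best guarantee is constant on meshes and tori of fixed dimension, and is $\Theta(\log n/\log\log n)$ on regular constant-degree expanders of logarithmic girth. For unrelated machines, we show that all subsets of the jobs admit bounded simultaneous approximations if and only if the instance is equivalent, up to bounded factors, to a restricted assignment instance.

**Keywords:** simultaneous optimization, majorization, load balancing, oblivious routing, scheduling

## 1 Introduction

**Convex costs:** A *load balancing problem* on $m$ resources is a nonempty closed set $P\subseteq\mathbb R^m_{\ge0}$ of feasible load vectors. The resources may be machines, links or time slots. The true cost of a load vector is rarely known, so one would like a solution that is good for every reasonable cost. Following Goel and Meyerson [9], call $C$ a *canonical congestion function* if it is symmetric, convex and nondecreasing, with $C(0)=0$.

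**Definition 1** *A vector $x\in P$ is a* simultaneous $\alpha$-approximation *if $C(x/\alpha)\le C(y)$ for every $y\in P$ and every canonical congestion function $C$.*

Goel and Meyerson asked when a small $\alpha$ can be achieved. For the companion problem of maximizing concave profits they gave a general answer: on a convex feasible set, $\alpha$ is logarithmic in a natural parameter. For convex costs they noted that no such theorem holds, and they obtained $\alpha\le2$ for one scheduling model, restricted assignment. This paper is about what separates the good convex cost problems from the bad ones.

**The obvious obstruction:** Join two vertices by one edge and by $q$ disjoint paths of $q$ edges each, and send a unit of flow between them. The total load is smallest when the flow takes the edge. The maximum load is smallest when the flow spreads out. Every routing loses a factor $q/2$ in one of these two objectives.

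**Definition 2** *A vector $x\in P$ is an* $\alpha$-compromise *if $\|x\|_1\le\alpha\|y\|_1$ and $\|x\|_\infty\le\alpha\|y\|_\infty$ for every $y\in P$.*

A simultaneous $\alpha$-approximation is an $\alpha$-compromise. For a single problem the converse fails badly (section 2.3). We show that the conflict between total and maximum load is nevertheless the only obstruction, provided one also looks for it in the natural subproblems.

**Our results:** Throughout, $\alpha\ge1$.

1. **Two objectives suffice:** Let $P$ be any load balancing problem. Suppose it has an $\alpha$-compromise however we grant free capacity to the resources and count only the load above it. Then it has a simultaneous $5\alpha$-approximation, which can be found with $O(\log^2(2\alpha m))$ calls to a procedure for compromises (theorem 2.2). Similar statements hold for deleting jobs and for changing right-hand sides (theorems 2.5 and 2.6).

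2. **Oblivious routing:** Let $G$ be an undirected network with $n$ vertices and $m$ edges. Let $\alpha(G)$ be the best simultaneous factor that can be guaranteed for all splittable multicommodity flow instances in $G$, where a commodity may have several sources and sinks. In polynomial time we compute one routing, fixed before the demands are seen, that is a simultaneous $O(\alpha(G)\log^2n\log m)$-approximation for every instance (theorem 3.3). The same computation estimates $\alpha(G)$ within $O(\log^2n\log m)$. Thus a network has a polylogarithmic oblivious routing for all convex costs exactly when each instance, taken separately, has a polylogarithmic compromise.

3. **Specific networks:** We prove $\alpha(G)=O(1)$ for meshes and tori of fixed dimension, and for all simple vertex-transitive graphs with bounded doubling constant (theorem 3.4). For regular constant-degree expanders we prove $\alpha(G)=O(\log n/\log\log n)$, which is tight when the girth is logarithmic (theorem 3.5). The earlier guarantees we know for these networks come from oblivious schemes and are at least logarithmic.

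4. **Scheduling and integer programs:** We prove a converse to the theorem on restricted assignment. If every subset of jobs in an unrelated machines instance has an $\alpha$-compromise, then the instance is equivalent, up to factors $O(\alpha)$, to a restricted assignment instance (theorem 4.1). We also show that non-preemptive jobs with arbitrary permitted starting times always have a simultaneous 12-approximation, and we give a dimension-free bound for integer programs with short Graver elements (theorems 4.2 and 4.3). These last two are existence results.

**Related Work:** Exact simultaneous optima exist for polymatroid-like sets, by results of Veinott [26] and Tamir [25]. Kruglyak and Setterqvist [13] studied the converse for translates of convex sets. The factor 2 for restricted assignment is due to Azar, Epstein, Richter and Woeginger [1] for $\ell_p$ norms, and to [9] for all canonical functions. Chakrabarty and Swamy [4] approximate the best factor of a given scheduling instance within a constant. That result does not say when the factor is small.

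Räcke [23] gave $O(\log n)$-competitive oblivious routing for congestion. Englert and Räcke [5] obtained this ratio for other norms, with a routing that depends on the norm. Ghaffari, Haeupler and Zuzic [8] handle congestion under a hop bound. Electrical routing is good for many norms at once on special networks [14, 7, 24]. We use the observation, found in that line of work, that it suffices to bound the row and column sums of a routing matrix.

Several of our tools come from interpolation theory. Lemma 2.3 is a version of the strong fundamental lemma [3]. Theorem 2.6, on right-hand sides, is in substance known there through Pisier's work on $K$-closed couples [22, 12], and we include its short proof for completeness. The Lipschitz truncation in appendix A is a standard device [11], and a dual form of the one-commodity case of theorem 3.4 appears in Badr and Russ [2]. In algorithms, the closest idea is that of Goel and Post [10], who layer light approximate shortest-path trees to handle all concave costs of single-sink network design. Our contributions are the nonlinear and discrete reductions, the oblivious routing theorem, and the consequences for multicommodity flow and scheduling.

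## 2 From Two Objectives to All Convex Costs

Let $S_k(x)$ be the sum of the $k$ largest coordinates of $x$, and let $S_k^*=\min_{x\in P}S_k(x)$.

**Definition 3** *A vector $x\in P$ is* $\alpha$-balanced *if $S_k(x)\le\alpha S_k^*$ for all $1\le k\le m$.*

**Theorem 2.1** [9] *A feasible vector is a simultaneous $\alpha$-approximation iff it is $\alpha$-balanced.*

For $\theta\ge0$, define the least overflow above level $\theta$ by
$$M(\theta)=\min_{x\in P}\|(x-\theta\mathbf 1)^+\|_1 .$$
The familiar identity $S_k(x)=\min_{\theta\ge0}\big(k\theta+\|(x-\theta\mathbf 1)^+\|_1\big)$ (see [19]) gives
$$S_k^*=\min_{\theta\ge0}\big(k\theta+M(\theta)\big).\tag{1}$$
Since $S_1^*\le S_k^*\le kS_1^*$, any minimizer in (1) has $\theta\le S_1^*$.

### 2.1 Free capacity

For $u\in\mathbb R^m_{\ge0}$, call $(x-u)^+$ the *overload* of $x$, and let $P_u=\{(x-u)^+:x\in P\}$. We assume no structure on $P$.

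**Theorem 2.2** *Suppose a procedure, given any $u\ge0$, returns an $x\in P$ whose overload is an $\alpha$-compromise for $P_u$. Then $O(\log^2(2\alpha m))$ calls to it yield a $5\alpha$-balanced vector in $P$.*

Since $(P_u)_v=P_{u+v}$, the conclusion holds for each $P_u$ as well. So over the family $\{P_u\}$, the best factor for two objectives and the best factor for all convex costs differ by a factor of at most 5.

**Proof:** Call the procedure with $u=0$, and let $\Theta$ be the largest coordinate of the answer. Then $S_1^*\le\Theta\le\alpha S_1^*$, and we may assume $\Theta>0$. Let
$$\Gamma=\{0\}\cup\{2^{-i}\Theta:0\le i\le\lceil\log_2(\alpha m)\rceil\}.$$
The smallest positive element of $\Gamma$ is at most $S_1^*/m$.

Start with $z=0$ and $\theta_{-1}=\Theta$. In round $r=0,1,\dots$ do the following.

1. Call the procedure with $u=z+\theta\mathbf 1$ for each $\theta\in\Gamma$.
2. Let $\theta_r$ be the smallest $\theta$ for which the returned overload has sum at most $2^r\Theta$. Let $w_r$ be that overload.
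3. Add $w_r$ to $z$. If $\theta_r=0$, stop and output the solution that produced $w_r$.

At the start of round $r$, the vector $z+\theta_{r-1}\mathbf 1$ dominates some feasible vector. Hence the call with $\theta=\theta_{r-1}$ returns zero overload, so $\theta_r$ exists and $\theta_r\le\theta_{r-1}$. The same feasible vector, together with the guarantee on the maximum, shows that
$$\|w_r\|_\infty\le\alpha(\theta_{r-1}-\theta_r).\tag{2}$$
Since $u\ge\theta\mathbf 1$, the guarantee on the total shows that
$$\theta_r\le\theta\quad\text{whenever }\theta\in\Gamma\text{ and }\alpha M(\theta)\le2^r\Theta.\tag{3}$$
As $M(0)\le m\Theta$, the algorithm stops by round $\lceil\log_2(\alpha m)\rceil$. Its output $x$ satisfies $x\le\sum_rw_r$.

Fix $k$, and let $\theta$ attain the minimum in (1). Let $\theta'$ be the least element of $\Gamma$ with $\theta'\ge\theta$, so that $k\theta'\le2k\theta+S_1^*$. Let $s\ge0$ be least with $2^s\Theta\ge\alpha M(\theta)$.

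The vectors $w_r$ with $r\le s$ have total sum at most $2^{s+1}\Theta\le\alpha\max\{2S_1^*,4M(\theta)\}$. If there are later rounds, then by (2) and (3) they add at most $\alpha\theta_s\le\alpha\theta'$ to each coordinate. Therefore
$$S_k(x)\le\alpha\big(\max\{2S_1^*,4M(\theta)\}+2k\theta+S_1^*\big)\le5\alpha S_k^*.\qquad■$$

### 2.2 Deleting jobs and changing right-hand sides

In scheduling and routing, other subproblems are more natural than $P_u$. We again build the solution in layers, this time choosing the thresholds in advance.

**Lemma 2.3** *If $S_1^*>0$, there are thresholds $S_1^*=\theta_0>\theta_1>\dots>\theta_R=0$ with the following property. Write $M_r=M(\theta_r)$. If nonnegative vectors $w_1,\dots,w_R$ satisfy $\|w_r\|_\infty\le a\theta_{r-1}$ and $\|w_r\|_1\le aM_r$, then $S_k(\sum_rw_r)\le4aS_k^*$ for every $k$.*

**Proof:** The function $M$ is continuous and nonincreasing, and it is positive exactly on $[0,\theta_0)$. Given $\theta_{r-1}>0$, let $\theta_r$ be the largest $\theta\in[0,\theta_{r-1}/2]$ with $M(\theta)\ge2M_{r-1}$, or $0$ if there is none. The process ends because $M_1>0$ and $M$ is bounded. By continuity, for each $r$ either $\theta_r=\theta_{r-1}/2$ or $M_r\le2M_{r-1}$.

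We have $S_k(\sum_sw_s)\le a\sum_s\min\{k\theta_{s-1},M_s\}$. Let $\theta$ attain the minimum in (1), and choose $r$ with $\theta_r\le\theta\le\theta_{r-1}$.

- The terms with $s<r$ sum to at most $2M_{r-1}\le2M(\theta)$.
- The terms with $s>r$ sum to at most $2k\theta_r\le2k\theta$.
- The term $s=r$ is at most $2k\theta$ or at most $2M(\theta)$, by the alternative above.

The total is at most $4(k\theta+M(\theta))=4S_k^*$. ■

Problems with $S_1^*=0$ are trivial, and we ignore them below.

In a *job system*, each job has a finite nonempty set of options, and each option is a vector in $\mathbb R^m_{\ge0}$. A schedule of a set of jobs picks one option for each job. Its load is the sum of the chosen vectors.

**Definition 4** *Let $c\ge1$. A job system is* $c$-separable *if the following holds for every schedule of a set of jobs, with load $x$, and every $\theta>0$. The jobs can be divided into heavy and light ones, so that the heavy jobs contribute at most $c\|(x-\theta\mathbf 1)^+\|_1$ in total, and the light jobs contribute at most $c\theta$ to each resource.*

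Unrelated machines are 2-separable: call a job heavy if its machine has load above $2\theta$.

**Lemma 2.4** *Let $J$ be a set of jobs in a $c$-separable system, and let $\theta_r,M_r$ be given by lemma 2.3 for the problem of scheduling $J$. Then $J$ has a partition $J_1,\dots,J_R$ such that each $J_r$ has one schedule of maximum load at most $c\theta_{r-1}$, and another of total load at most $cM_r$.*

**Proof:** For each $r$ take a schedule attaining $M_r$. For $0<r<R$, divide its jobs at level $\theta_r$. Call every job light at $r=0$ and heavy at $r=R$. In each case the light jobs have maximum load at most $c\theta_r$, and the heavy jobs have total load at most $cM_r$. Put a job in $J_r$ if $r$ is the first index at which it is heavy. Then the jobs of $J_r$ are all light at $r-1$ and all heavy at $r$. ■

**Theorem 2.5** *In a $c$-separable job system, if every set of jobs has an $\alpha$-compromise, then every set of jobs has a $4c\alpha$-balanced schedule.*

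**Proof:** Schedule each $J_r$ by an $\alpha$-compromise, and apply lemma 2.3 with $a=c\alpha$. ■

Now let $X_1,\dots,X_m$ be finite-dimensional normed spaces, and let $A$ be a linear map on their product. The load of $z=(z_1,\dots,z_m)$ is $(\|z_1\|,\dots,\|z_m\|)$. Each $b$ in the range of $A$ defines a problem, whose feasible vectors are the loads of the solutions of $Az=b$.

**Theorem 2.6** *If every such $b$ has an $\alpha$-compromise, then every such $b$ has an $8\alpha$-balanced solution.*

**Proof:** Fix $b$, apply lemma 2.3, and let $z^r$ be a solution attaining $M_r$. By scaling each block, write $z^r=h^r+l^r$, where $h^r$ has total load $M_r$ and $l^r$ has maximum load at most $\theta_r$. Then $h^0=0$ and $l^R=0$. Set
$$b_r=A(h^r-h^{r-1})=A(l^{r-1}-l^r),$$
so that $\sum_rb_r=b$. The two expressions show that $b_r$ has one solution of total load at most $2M_r$, and another of maximum load at most $2\theta_{r-1}$. Add up $\alpha$-compromises for the $b_r$, and apply lemma 2.3 with $a=2\alpha$. ■

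### 2.3 Two limitations

The hypothesis on subproblems cannot be dropped. Let $m=q^3+1$. Let $x$ be 1 in its first $q$ coordinates and 0 elsewhere, and let $y$ be 1 in its first coordinate and $1/q$ elsewhere. On the segment from $x$ to $y$, the point $x$ is a 1-compromise. But $tx+(1-t)y$ has $S_q\ge tq$ and total load at least $(1-t)q^2$, while $S_q(y)\le2$ and $\|x\|_1=q$. So no point of the segment is better than $q/4$-balanced.

The phenomenon is also special to convex costs. On any convex feasible set, any $q$ nonnegative concave profit functions can be approximated together within a factor $q$, by averaging their optima. Yet consider $\{x\ge0:\sum_ix_i/m^i\le1\}$ for $m\ge2$. The sum of the $j$ smallest coordinates can be made $m^j/2$, by setting $x_i=m^j/2$ for $i\ge j$. Every feasible $x$ has an index $j$ with $x_j\le m^{j-1}$, and then $x_1+\dots+x_j\le2m^{j-1}$. So a factor $m/4$ is unavoidable, and no fixed number of objectives controls all concave profits.

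## 3 Multicommodity Flow and Oblivious Routing

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices and $m\ge2$ edges. Parallel edges are allowed and can model integer capacities. Orient the edges arbitrarily, and let $Bz$ be the vector of net outflows of $z\in\mathbb R^E$.

A *demand* is a vector $b\in\mathbb R^V$ with sum zero. A source-sink pair is a special case. An *instance* is a finite list of demands $b^j$, and a *routing* consists of flows $z^j$ with $Bz^j=b^j$. The load on edge $e$ is $\sum_j|z^j_e|$.

**Definition 5** *$\alpha(G)$ is the least $\alpha$ such that every instance in $G$ has an $\alpha$-balanced routing. $\sigma(G)$ is the least $\sigma$ such that every instance in $G$ has a $\sigma$-compromise.*

Apply theorem 2.6, taking each $X_e$ to be an $\ell_1$ space with one coordinate per commodity.

**Corollary 3.1** *$\sigma(G)\le\alpha(G)\le8\sigma(G)$.*

For a given instance, the best balanced routing can be found in polynomial time by the linear program of [9].

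### 3.1 A dual description

For edge lengths $c\ge0$ and a demand $b$, let
$$\|b\|_c=\min\{c\cdot|z|:Bz=b\},$$
where $|z|$ is the vector of absolute values. This is a seminorm in $b$, and a continuous concave function of $c$. We write $\|b\|_{\rm hop}$ when every length is 1, and $\ell+\lambda$ for the lengths $\ell_e+\lambda$.

**Lemma 3.2** *$\sigma(G)\le\sigma$ iff for all lengths $\ell\ge0$ and every $\lambda>0$ there are lengths $w\ge0$, with $\sum_ew_e\le\sum_e\ell_e$, such that*
$$\|b\|_{\ell+\lambda}\le\sigma\big(\|b\|_w+\lambda\|b\|_{\rm hop}\big)\quad\text{for every demand }b.\tag{4}$$

**Proof:** For an instance $(b^j)$, let $U$ be the least maximum load. The least total load is $W=\sum_j\|b^j\|_{\rm hop}$. By Farkas' lemma, the instance has a $\sigma$-compromise iff
$$\sum_j\|b^j\|_{\ell+\lambda}\le\sigma\Big(U\sum_e\ell_e+\lambda W\Big)\tag{5}$$
for all $\ell\ge0$ and $\lambda\ge0$. By continuity it is enough to consider $\lambda>0$.

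Let $Q=\{w\ge0:\sum_ew_e\le\sum_e\ell_e\}$. Linear programming duality gives
$$U\sum_e\ell_e=\max_{w\in Q}\sum_j\|b^j\|_w .$$
So summing (4) over the commodities gives (5).

Conversely, assume (5) for all instances, and fix $\ell$ and $\lambda$. Let $\Phi_b(w)$ be the right side of (4) minus the left side. Take finitely many demands $b^j$ and weights $a_j\ge0$. Then (5), applied to the instance $(a_jb^j)$, says that $\max_{w\in Q}\sum_ja_j\Phi_{b^j}(w)\ge0$. Each $\Phi_b$ is concave and continuous, so the minimax theorem gives one $w\in Q$ with $\Phi_{b^j}(w)\ge0$ for all $j$. Since $Q$ is compact, one $w$ works for every demand. ■

### 3.2 One oblivious routing for all convex costs

A *linear routing* is a linear map $R$ from demands to flows with $BRb=b$. It is oblivious, since it routes each commodity without reference to the others.

We use the following consequence of the tree embedding theorem of Fakcharoenphol, Rao and Talwar [6]. There is an $L=O(\log n)$, with $L\ge1$, such that for all lengths $c\ge0$ some linear routing $F$ satisfies
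$$c\cdot|Fb|\le L\|b\|_c\quad\text{for every demand }b.\tag{6}$$
To obtain $F$, route in the random tree, replace tree edges by shortest paths between cluster representatives, and take the expectation. Vertices at distance zero are first merged at no cost.

**Theorem 3.3** *For every $G$, one can compute in polynomial time a linear routing $R$ and a number $\omega$ such that $R$ is $\omega$-balanced on every instance, and*
$$\alpha(G)\le\omega\le O\big(\sigma(G)\log^2n\log m\big).$$

The layers in theorem 2.6 depend nonlinearly on the instance, because they are cut according to load. We will first fix a dual length function. The layers can then be cut according to edge length, and this is a linear operation.

**Proof:** For a linear routing $R$, let $T=RB$, which is an $m\times m$ matrix. Its column $e$ is $Rb_e$, where $b_e$ is the unit demand across edge $e$. Let $|T|$ be the matrix of absolute values.

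**Reduction to row and column sums:** Suppose all row and column sums of $|T|$ are at most $\omega$. Take any routing $(z^j)$ of an instance, with load $y$. Since $Rb^j=Tz^j$, the load produced by $R$ is at most $|T|y$. A sum of $k$ coordinates of $|T|y$ has the form $\sum_ea_ey_e$, with $0\le a_e\le\omega$ and $\sum_ea_e\le\omega k$. It is therefore at most $\omega S_k(y)$, so $R$ is $\omega$-balanced.

Minimizing $\omega$ over $R$ is a linear program of polynomial size. It remains to bound its value. Put $\sigma=\sigma(G)$, $I=\lceil\log_2m\rceil$ and $\omega_0=8\sigma L^2(I+1)$. We claim that for every $\ell\ge0$ with $\sum_e\ell_e=m$, some linear routing satisfies
$$\|Rb_e\|_1\le\omega_0\ \text{ for all }e,\qquad\sum_e\ell\cdot|Rb_e|\le\omega_0m.\tag{7}$$
The first condition bounds the column sums and defines a compact convex set of linear routings. The second bounds the $\ell$-weighted average of the row sums, which is convex in $R$ and linear in $\ell$. Given the claim, the minimax theorem yields one $R$ with all row and column sums at most $\omega_0$. We now fix $\ell$ and prove the claim.

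**Cutting a demand into layers:** For $0\le i\le I$, let $\lambda_i=2^i$, and let $w_i$ be given by lemma 3.2 for $\ell$ and $\lambda_i$. Define lengths
$$c_0(e)=1,\qquad c_i(e)=\min\{w_{i-1}(e)+w_i(e),\ \lambda_i\}\ \ (1\le i\le I),\qquad c_{I+1}(e)=0.$$
For all $i$ we have $c_i(e)\le2^i$ and $\sum_ec_i(e)\le2m$.

For $1\le i\le I$, let $F_i$ satisfy (6) for $c_i$. Given a demand $b$, restrict the flow $F_ib$ to the edges with $c_i(e)=\lambda_i$, and let $g_i$ be the net outflow of this restriction. Set $g_0=b$ and $g_{I+1}=0$. The layers are
$$d_i=g_i-g_{i+1}\qquad(0\le i\le I).$$
They are demands, they depend linearly on $b$, and they sum to $b$.

**The cost of a layer:** Take $b=b_e$. For $1\le i\le I$, the flow $F_ib$ has $c_i$-cost at most $Lc_i(e)$. Its restricted part routes $g_i$ on edges of $c_i$-length $\lambda_i$. The rest routes $b-g_i$ on edges where $c_i=w_{i-1}+w_i$. Hence
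$$\lambda_i\|g_i\|_{\rm hop}\le Lc_i(e),\qquad\|b-g_i\|_{w_i}\le Lc_i(e),\qquad\|b-g_i\|_{w_{i-1}}\le Lc_i(e).$$
The first two inequalities also hold for $i=0$.

Write $s_i(e)=c_i(e)+c_{i+1}(e)$. For $i<I$, the two expressions $d_i=g_i-g_{i+1}$ and $d_i=(b-g_{i+1})-(b-g_i)$ give
$$\lambda_i\|d_i\|_{\rm hop}\le Ls_i(e),\qquad\|d_i\|_{w_i}\le Ls_i(e).$$
By (4),
$$\|d_i\|_{\ell+\lambda_i}\le2\sigma Ls_i(e).\tag{8}$$
For $i=I$, every length in $\ell$ is at most $m\le\lambda_I$. So $\|d_I\|_{\ell+\lambda_I}\le2\lambda_I\|g_I\|_{\rm hop}\le2Lc_I(e)$, and (8) holds in this case too.

**Routing the layers:** Let $H_i$ satisfy (6) for the lengths $\ell+\lambda_i$, and define $Rb=\sum_iH_id_i$. This is a linear routing. For $b=b_e$, inequality (8) gives
$$\ell\cdot|H_id_i|+\lambda_i\|H_id_i\|_1\le2\sigma L^2s_i(e).$$
Since $s_i(e)\le3\lambda_i$, we get $\|Rb_e\|_1\le6\sigma L^2(I+1)$. Since $\sum_es_i(e)\le4m$, we get $\sum_e\ell\cdot|Rb_e|\le8\sigma L^2(I+1)m$. This proves (7). ■

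### 3.3 Meshes, tori and expanders

In a vertex-transitive graph, let $N(r)$ be the number of vertices within distance $r$ of a given vertex. The graph is *$\kappa$-doubling* if $N(2r)\le\kappa N(r)$ for all real $r>0$. The next two theorems are proved in appendices A and B.

**Theorem 3.4** *Every simple connected $\kappa$-doubling vertex-transitive graph has $\alpha(G)=O(\kappa^6)$. For $d$-dimensional meshes and tori, $\alpha(G)$ is bounded by a function of $d$ alone.*

**Theorem 3.5** *Fix $\Delta\ge3$ and $\gamma>0$. Every $\Delta$-regular graph whose lazy random walk has spectral gap at least $\gamma$ satisfies $\alpha(G)=O(\log n/\log\log n)$. If in addition the girth is $\Omega(\log n)$, then $\alpha(G)=\Theta(\log n/\log\log n)$, and the lower bound holds already for source-sink pairs.*

The graphs of Lubotzky, Phillips and Sarnak [16] meet the girth condition.

Oblivious routing on the two-dimensional mesh loses $\Omega(\log n)$ for the maximum load alone [17]. So the constant in theorem 3.4 requires knowing the demands, and at least one logarithm in theorem 3.3 is necessary. We do not know whether one logarithm is enough. We also do not know whether theorem 3.4 holds when each pair must use a single path.

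## 4 Scheduling and Integer Programming Problems

### 4.1 Unrelated machines and restricted assignment

On unrelated machines, job $j$ has size $p_{ij}\in(0,\infty]$ on machine $i$, and $p_j=\min_ip_{ij}$ is finite. In *restricted assignment*, called the 1-∞ model in [9], each job has a single size and a set of permitted machines. Every restricted assignment instance has a 2-balanced schedule [9]. We show that there are essentially no other examples.

Write $S_k^*(\mathcal I,J)$ for the optimum of $S_k$ on a set $J$ of jobs in an instance $\mathcal I$.

**Definition 6** *An unrelated machines instance $\mathcal I$ is* $(\beta,\gamma)$-restricted *if there is a restricted assignment instance $\mathcal I'$, with the same jobs and machines and with sizes $p_j$, such that (1) $p_{ij}\le\beta p_j$ whenever $\mathcal I'$ permits job $j$ on machine $i$, and (2) $S_k^*(\mathcal I',J)\le\gamma S_k^*(\mathcal I,J)$ for all $k$ and all sets of jobs $J$.*

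**Theorem 4.1** *If every set of jobs in $\mathcal I$ has an $\alpha$-compromise, then every set of jobs has an $8\alpha$-balanced schedule, and $\mathcal I$ is $(2\alpha,24\alpha)$-restricted. Conversely, if $\mathcal I$ is $(\beta,\gamma)$-restricted, then every set of jobs has a $2\beta\gamma$-balanced schedule.*

**Proof:** The first claim is theorem 2.5 with $c=2$. For the converse, take a 2-balanced schedule in $\mathcal I'$ and run it in $\mathcal I$.

For the remaining claim, let $\mathcal I'$ permit job $j$ on machine $i$ when $p_{ij}\le2\alpha p_j$. Let $\tau(J)$ and $\tau'(J)$ be the optimal makespans of $J$ in $\mathcal I$ and $\mathcal I'$. Let $p(J)=\sum_{j\in J}p_j$, which is the least total load in $\mathcal I$. We first show that
$$\tau'(J)\le3\alpha\,\tau(J)\quad\text{for every }J.\tag{9}$$

Fix a set $Z$ of machines, and let $J_Z$ consist of the jobs of $J$ whose permitted machines all lie in $Z$. Take an $\alpha$-compromise for $J_Z$ in $\mathcal I$. Its total load is at most $\alpha p(J_Z)$, and a job placed outside $Z$ contributes more than $2\alpha p_j$. So the jobs placed inside $Z$ account for at least half of $p(J_Z)$. The makespan is at most $\alpha\tau(J)$, and therefore
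$$p(J_Z)\le2\alpha\,\tau(J)\,|Z|.$$
This holds for every $Z$. By the max-flow min-cut theorem, $J$ has a fractional schedule in $\mathcal I'$ of makespan at most $2\alpha\tau(J)$. The rounding of Lenstra, Shmoys and Tardos [15] increases each load by at most $\max_{j\in J}p_j\le\tau(J)$. This proves (9).

Now partition $J$ by lemma 2.4, applied in $\mathcal I$ with $c=2$. Then $\tau(J_r)\le2\theta_{r-1}$ and $p(J_r)\le2M_r$. By (9), $J_r$ has a schedule in $\mathcal I'$ of makespan at most $6\alpha\theta_{r-1}$. Its total load is $p(J_r)$, as for every schedule in $\mathcal I'$. Lemma 2.3 with $a=6\alpha$ gives $S_k^*(\mathcal I',J)\le24\alpha S_k^*(\mathcal I,J)$. ■

### 4.2 Non-preemptive jobs

Let the resources be consecutive time slots. Each job draws a fixed amount of power for a fixed number of consecutive slots, and has an arbitrary nonempty set of permitted starting times. The load of a slot is the total power drawn in it.

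**Theorem 4.2** *Every such instance has a 12-balanced schedule.*

**Proof:** The total load does not depend on the schedule, so every set of jobs has a 1-compromise. By theorem 2.5 it suffices to prove 3-separability.

Given a schedule with load $x$ and a level $\theta$, let $\Omega$ be the set of slots with $x_t>3\theta/2$. Call a job heavy if it runs entirely inside $\Omega$. The heavy jobs contribute at most $\sum_{t\in\Omega}x_t\le3\|(x-\theta\mathbf 1)^+\|_1$.

A light job running at a slot $t\in\Omega$ also runs at the nearest slot outside $\Omega$ on the left of $t$, or at the nearest one on the right. Each of these slots has load at most $3\theta/2$. So the light jobs contribute at most $3\theta$ to any slot. ■

### 4.3 Integer programs

The Graver basis of an integer matrix $A$ is a finite set of integer vectors in its kernel. Every integer vector in the kernel is a sum of Graver elements, with repetition, that lie in its own orthant [20, 21]. Let $g$ be the largest $\ell_1$ norm of a Graver element. For the block-structured $n$-fold matrices, $g$ is bounded in terms of the blocks alone [20].

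**Theorem 4.3** *Every nonempty set $P=\{x\in\mathbb Z^m:Ax=b,\ 0\le x\le h\}$ contains a $5(g+1)$-balanced vector.*

**Proof:** By theorem 2.2 it suffices to find a $(g+1)$-compromise for each $P_u$. Let $x\in P$ minimize the maximum overload, with value $\theta$. Let $y\in P$ minimize the total overload, and put $o=(y-u)^+$.

Write $x-y$ as a sum of Graver elements from its orthant. For each $i$ with $o_i>\theta$, select $\lceil o_i-\theta\rceil$ summands that are negative in coordinate $i$, or all such summands if there are fewer. Add the selected summands to $y$. The result lies between $x$ and $y$ in each coordinate, so it is feasible. By the choice of summands, its maximum overload is at most $\theta$.

A selected summand touches at most $g$ coordinates and changes them by at most $g$ in total. The total overload therefore grows by at most
$$g\min\{1,\theta\}\sum_{i:\,o_i>\theta}(o_i-\theta+1)\le g\|o\|_1.\qquad■$$

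## A Proof of theorem 3.4

Write $D(u,v)$ for hop distance and $D_c(u,v)$ for distance under lengths $c$. The following lemma bounds $\sigma(G)$ when lengthening edges stretches distances only at a few vertices.

**Lemma A.1** *Let $G$ have maximum degree $\Delta$. Suppose that for all lengths $\ell\ge0$ there is a set $\Omega\subseteq V$ with $|\Omega|\le\beta\sum_e\ell_e$, such that $D_{\ell+1}(u,v)\le K\,D(u,v)$ for all $u,v\notin\Omega$. Then $\sigma(G)\le\max\{K,\ 1+(K+1)\beta\Delta\}$.*

**Proof:** Let $\sigma$ be the stated bound. We verify (4), and by scaling we may take $\lambda=1$. Set $w'_e=\ell_e+1+K$ on the edges touching $\Omega$, and $w'_e=0$ elsewhere. Then $\sum_ew'_e\le\sigma\sum_e\ell_e$.

Given a demand $b$, duality provides a potential $f$ on $V$ with $f\cdot b=\|b\|_{\ell+1}$, which changes by at most $\ell_e+1$ along each edge $e$. On $V\setminus\Omega$, the function $f$ is $K$-Lipschitz for $D$. Extend it from there to a $K$-Lipschitz function $f'$ on $V$ [18], taking $f'=0$ if $\Omega=V$. The difference $f-f'$ vanishes outside $\Omega$, so it changes by at most $w'_e$ along each edge $e$. Hence
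$$\|b\|_{\ell+1}=(f-f')\cdot b+f'\cdot b\le\|b\|_{w'}+K\|b\|_{\rm hop}.$$
Take $w=w'/\sigma$. ■

**Proof of theorem 3.4:** Let $G$ be simple, vertex-transitive and $\kappa$-doubling. Its degree is less than $N(1)\le\kappa N(1/2)=\kappa$. Given $\ell$, let $\phi(v)$ be the total length of the edges at $v$. Let $\Omega$ be the set of centers of balls on which the average of $\phi$ exceeds 1.

**The size of $\Omega$:** Choose one such ball for each vertex of $\Omega$. Select disjoint balls greedily, in order of decreasing radius. The selected balls, with their radii doubled, cover $\Omega$. So $|\Omega|\le\kappa\sum_v\phi(v)=2\kappa\sum_e\ell_e$.

**One scale:** Let $u\notin\Omega$ and $r\ge1/2$. Take two balls of radius at least $r$, both contained in the ball of radius $2r$ about $u$. Let $a$ and $a'$ be independent uniform vertices of these two balls. We claim that
$$\mathbf E\big[D_{\ell+1}(a,a')\big]\le10\kappa^4r.\tag{10}$$

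Join $a$ to $a'$ by a uniformly random path with the fewest edges. This path has at most $4r$ edges and stays within distance $4r$ of $u$.

Suppose we drew such a path for every ordered pair at distance at most $4r$. By transitivity, the expected number of paths through a vertex would be the same for all vertices, and hence at most $(4r+1)N(4r)$. Each pair equals $(a,a')$ with probability at most $1/N(r)^2$. So our path visits any given vertex with probability at most $(4r+1)N(4r)/N(r)^2$.

Since $u\notin\Omega$, the sum of $\phi$ over the ball of radius $4r$ about $u$ is at most $N(4r)$. The expected $\ell$-length of the path is therefore at most $(4r+1)\kappa^4\le6\kappa^4r$. Adding the number of edges gives (10).

**All scales:** Let $u\ne v$ lie outside $\Omega$, and let $\rho$ be the power of two with $D(u,v)\le\rho<2D(u,v)$. Choose independent uniform vertices in the balls of radii $1/2,1,2,\dots,\rho$ about $u$. The first of these is $u$ itself. Do the same for $v$.

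Apply (10) to consecutive vertices of each sequence, and to the two final vertices. The triangle inequality gives
$$D_{\ell+1}(u,v)\le30\kappa^4\rho\le60\kappa^4D(u,v).$$
Lemma A.1 and corollary 3.1 now give $\alpha(G)=O(\kappa^6)$.

**Tori and meshes:** In a $d$-dimensional torus, the ball of radius $r$ lies between the boxes of half-widths $r/d$ and $r$. So $\kappa$ is bounded in terms of $d$.

Given a mesh with all sides at least 2, fold the torus with doubled sides onto it by reflections. Pull $\ell$ back to the torus, giving length 0 to the edges that the folding collapses. This multiplies $\sum_e\ell_e$ by $2^d$. The mesh sits isometrically in the torus, and folding a path does not increase its $(\ell+1)$-length. So the set $\Omega$ for the torus, intersected with the mesh, meets the hypothesis of lemma A.1 with constants depending only on $d$. ■

## B Proof of theorem 3.5

By the spectral gap, there is a $\tau=O(\log n)$ such that a lazy walk of $\tau$ steps, from any start, ends at any given vertex with probability at least $1/(2n)$. If one walk is started from every vertex, then by stationarity each edge is traversed $\tau/\Delta$ times in expectation. We may assume that $n$ is large.

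**Upper bound:** Given $\ell$, let $\Omega_1$ be the set of vertices from which the walk has expected $\ell$-length above $\tau$. Then $|\Omega_1|\le\sum_e\ell_e$. From a vertex $u\notin\Omega_1$, the walk has expected $(\ell+1)$-length at most $2\tau$. So the average of $D_{\ell+1}(u,y)$ over all $y\in V$ is at most $4\tau$. It follows that
$$D_{\ell+1}(u,v)\le8\tau\quad\text{for all }u,v\notin\Omega_1.$$

Let $H=\sqrt{\log n}$ and $\rho=\lfloor\log_\Delta H\rfloor$. Let $\Omega_2$ be the set of vertices within distance $\rho$ of an endpoint of an edge with $\ell_e>H$. There are at most $\sum_e\ell_e/H$ such edges, and each accounts for at most $4\Delta^\rho\le4H$ vertices. So $|\Omega_2|\le4\sum_e\ell_e$.

Let $u,v\notin\Omega_1\cup\Omega_2$. If $D(u,v)\le\rho$, then a path with the fewest edges uses only edges with $\ell_e\le H$, so $D_{\ell+1}(u,v)\le(H+1)D(u,v)$. Otherwise $D_{\ell+1}(u,v)\le\frac{8\tau}{\rho+1}D(u,v)$. Lemma A.1 applies with $\beta=5$ and $K=O(\log n/\log\log n)$, and corollary 3.1 completes the upper bound.

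**Lower bound:** Let the girth be $g=\Omega(\log n)$. Choose an integer $t=O(\log\log n)$ such that $q=(\Delta-1)^t\ge\log^2n$. Fix an edge $e$. Its neighborhood to depth $t$ is a tree, with $q$ leaves on each side of $e$. Match the leaves across $e$, and give each pair a unit demand.

Routing in the tree gives total load $q(2t+1)$. There is also a routing of maximum load at most $\tau$. To get it, let each pair send $1/n$ of its demand through each vertex $y$, joining both terminals to $y$ by lazy walks conditioned to end there. Each terminal then uses every edge at most twice as much as an unconditioned walk would. The terminals are distinct, so the load is at most $2\tau/\Delta$.

Now take any routing, and decompose it into paths and cycles. If at least half of the demand crosses $e$, the maximum load is at least $q/2$, which is $\Omega(\log n)$ times the optimum. Otherwise at least half of the demand uses paths avoiding $e$. Such a path closes a cycle with the tree path, so it has at least $g-2t-1$ edges. The total load is then $\Omega(\log n/\log\log n)$ times the optimum. ■
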